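# Extreme Binary Classification in Any Dimension: A Sharp Peaks-over-Threshold Bound for Convex Scores and Log-Concave Positives

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme binary classification asks for a false negative rate far below $1/n$, where $n$ is the number of positive examples. We give a finite-sample guarantee that does not depend on the dimension. It assumes that the positives have a log-concave density, and that the score has closed convex sublevel sets and is chosen independently of the $n$ calibration positives. The classifier scores the midpoints between the test point and the calibration positives, and predicts negative when at least $K\ge2$ midpoints exceed the largest calibration score. Its mean false negative rate is at most $2/((n+1)(K+1))$, and other interpolation weights reach any prescribed level. The bound is attained, and it has a generalized Pareto version for Borell's convex measures. The proof rests on a new geometric inequality, a Peaks-over-Threshold principle for convex sets. In fixed dimension, one version of the classifier is asymptotically optimal at every log-concave distribution, among all classifiers valid on the log-concave class, up to factors $n^{\varepsilon}$ in the sample size and the level.

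## 1 Introduction

In screening and safety monitoring, a classifier serves to clear cases that need no further examination. Clearing a positive case is the costly error, and positive examples are scarce. With $n$ of them, rank-based calibration certifies a false negative rate of order $1/n$ and no smaller [17].

Gruffaz, Fawad and Nevalainen [9] named the regime below $1/n$ *Extreme Binary Classification*. They threshold a score at its largest value on the positives, plus a margin estimated by the Peaks-over-Threshold (POT) method. Their guarantee is one-dimensional and asymptotic. It assumes a fast generalized Pareto approximation and a concentration inequality with an unknown constant. Several features are combined by a union bound.

Their work leaves two questions open. Can a multivariate decision region be extrapolated beyond the data with a guarantee at a given $n$? And how many negatives can a classifier with such a guarantee clear? A margin on the score does not answer the first question. Even for Gaussian positives and the maximum of two features, no finite threshold computed from the scores beats $1/(e(n+1))$ uniformly (Proposition 1).

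**Contributions.** We answer the first question for log-concave positives, and the second for log-concave positives in fixed dimension.

- We prove a POT principle for arbitrary closed convex sets under a log-concave, or more generally convex, measure (Theorem 2). It has no approximation error and no dependence on the dimension or the number of faces.
- We turn it into a classifier for any independently trained score with closed convex sublevel sets. Its false negative rate is stochastically dominated by that of a one-dimensional generalized Pareto model (Theorem 3). It tolerates a bounded number of mislabeled calibration points (Corollary 4). For log-concave positives, arbitrary scores are covered at a cost exponential in the dimension (Proposition 5).
- In fixed dimension and for every log-concave law, we show that one version of the classifier clears, up to a set of vanishing volume, everything that any valid competitor clears. The competitor is charged a factor $n^{\varepsilon}$ in sample size and level (Theorem 6).

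## 2 Methodology

We state the problem (Section 2.1), discuss earlier work (Section 2.2) and introduce the assumption (Section 2.3). The geometric inequality, the classifier and its optimality follow (Sections 2.4–2.6). Proofs are in Appendix A.

### 2.1 Extreme Binary Classification

Let $P$ and $Q$ be the laws on $\mathbb R^d$ of the features given $Y=1$ and $Y=0$. The calibration positives $X_1,\dots,X_n$ are i.i.d. with law $P$. A classifier $g$ *clears* $x$ if $g(x)=0$. Its false negative rate and true negative rate are
$$\alpha^*=P(g=0)\qquad\text{and}\qquad Q(g=0).$$
Both are random through the training data. The goal is $\alpha^*\ll 1/n$ with a large true negative rate.

A *score* is a measurable function $f:\mathbb R^d\to\mathbb R$, meant to be large on negatives. It may be learned in any way from data independent of $X_1,\dots,X_n$, and we condition on those data. We call $f$ *quasi-convex* if every set $\{f\le u\}$ is closed and convex. Examples are logistic regression scores, maxima of rescaled features, Mahalanobis distances, distances to a convex hull, and finite maxima of these. The decision regions in [9] are convex polyhedra, so they are sublevel sets of such scores.

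The values $f(X_i)$ alone are not enough for extrapolation.

**Proposition 1.** *Let $f(x)=\max(x^1,x^2)$ on $\mathbb R^2$, and let $\tau:\mathbb R^n\to\mathbb R$ be measurable. The classifier that clears $x$ when $f(x)>\tau(f(X_1),\dots,f(X_n))$ satisfies*
$$\sup_{P\text{ Gaussian}}\mathbb E\,\alpha^*\ \ge\ \frac1{e(n+1)}.$$

This is compatible with asymptotic guarantees for a fixed $P$. It shows that a uniform guarantee must use more than the scores.

### 2.2 Related works

**Threshold adaptation and extreme value theory.** The Neyman–Pearson umbrella algorithm [17] uses ranks and stops at order $1/n$. Its parametric version [18] goes further for Gaussian classes. Extreme conformal prediction [15], like [9], fits a generalized Pareto tail to a scalar score. See [7] for a survey of extrapolation in statistical learning.

**Tolerance limits.** For distributions on the line with increasing hazard rate, Hanson and Koopmans [11] obtained finite-sample tolerance limits beyond the sample maximum by extrapolating linearly from two order statistics. For $d=1$ and $f(x)=x$, our classifier is their rule, and the log-concave case of Theorem 3 is essentially their theorem. What is new is that the same bound holds for every convex region in every dimension.

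**Dilation inequalities.** Borell's lemma [3] was sharpened and extended in [12, 10, 13, 2, 8]. For log-concave $P$ and open convex $F$, these works give
$$P\big((F+\lambda(F-F))^c\big)\le P(F^c)^{1+\lambda}.\tag{1}$$
This is the closest earlier dimension-free result we know. Its margin is proportional to the whole width of $F$. It gives nothing for half-spaces or orthants, and its margin does not shrink near the edge of the support. The margin in Theorem 2 is proportional to the thickness of an outer layer of $F$ with small mass, as in the POT method.

**Interpolation and power diagrams.** SMOTE [6] interpolates between training points, and mixup inference [14] interpolates at test time as a defense against adversarial examples. Our proof uses two known tools: power diagrams with prescribed cell masses [1], and the concavity of a cell's mass as a function of the weights, used by Caplin and Nalebuff [5] for market shares.

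### 2.3 Background on convex measures

We use Borell's notion of an $s$-concave measure, indexed by $\xi=-s$ to match the extreme value index.

**Assumption H($\xi$).** *$P$ has a density, and for all convex sets $A,B$ of positive mass and all $t\in(0,1)$,*
$$P((1-t)A+tB)\ \ge\ \big((1-t)P(A)^{-\xi}+tP(B)^{-\xi}\big)^{-1/\xi}.$$
*For $\xi=0$, the right-hand side is $P(A)^{1-t}P(B)^t$.*

By Borell's characterization [4], the following laws satisfy it.

| Law of the positives | $\xi$ |
|---|---|
| Any log-concave density on $\mathbb R^d$ | $0$ |
| Uniform on a convex body in $\mathbb R^d$ | $-1/d$ |
| Multivariate Student with $\nu$ degrees of freedom | $1/\nu$ |
| Generalized Pareto on $\mathbb R$ with index $\xi\ge-1$ | $\xi$ |

Nothing is assumed about $Q$.

From now on, $\lambda>0$ is an extrapolation parameter and $t=1/(1+\lambda)$, so that $t\lambda=1-t$. For $k\ge1$, set
$$\Psi(k)=\big(1+\lambda(1-k^{-\xi})\big)_+^{-1/\xi},\qquad \Psi(k)=k^{-\lambda}\ \text{ if }\xi=0.$$
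This function is continuous and nonincreasing, with $\Psi(1)=1$. It is the POT extrapolation formula. If a generalized Pareto variable exceeds $b$ with probability $p$, and exceeds $a<b$ with probability $kp$, then it exceeds $b+\lambda(b-a)$ with probability $p\Psi(k)$.

### 2.4 A Peaks-over-Threshold principle for convex sets

**Theorem 2.** *Assume H($\xi$). Let $F\subset\mathbb R^d$ be closed and convex, let $p=P(F^c)$, and let $k>1$ satisfy $kp<1$. Then there are closed convex sets $A\subset F$ and $B$ such that*
$$(1-t)A+tB\subset F,\qquad P(A^c)\le kp,\qquad P(B^c)\le p\,\Psi(k).$$

The sets $A$, $F$ and $B$ play the roles of the thresholds $a$, $b$ and $b+\lambda(b-a)$.

One cannot simply apply H($\xi$) to the complements, because an average of points in $A^c$ and $B^c$ may lie in $F$. The proof cuts the three complements into matching convex cells. It moves the faces of $F$ inward by different amounts, chosen so that every cell's mass is multiplied by the same factor $k$.

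The sets $A$ and $B$ depend on the unknown law $P$. The classifier uses only their existence, so they need not be estimated. This is why no dimension enters its guarantee.

### 2.5 Extreme classification

**Algorithm.** Choose integers $1\le r<K\le n$ and $\lambda>0$.

1. Let $\hat u$ be the $r$-th largest of $f(X_1),\dots,f(X_n)$.
2. Clear $x$ if
$$\#\{i:\ f((1-t)X_i+tx)>\hat u\}\ \ge\ K.\tag{2}$$

Thus $x$ is cleared when moving the positives a fraction $t$ of the way toward $x$ leaves at least $K$ of them above the threshold.

**Theorem 3.** *Assume H($\xi$), and let $f$ be a quasi-convex score. Let $U_1<\dots<U_n$ be the order statistics of $n$ independent uniform variables on $[0,1]$. For every $z\ge0$, the classifier (2) satisfies*
$$\mathbb P(\alpha^*>z)\ \le\ \mathbb P\big(U_r\,\Psi(U_K/U_r)>z\big).\tag{3}$$
*In particular:*

*(a) If $P$ is log-concave, then*
$$\mathbb E\,\alpha^*\ \le\ \frac r{n+1}\prod_{i=r+1}^K\frac i{i+\lambda}.\tag{4}$$

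*(b) If $\xi<0$ and $r=1$, then $\alpha^*=0$ with probability at least $1-\big(1-(1-t)^{1/|\xi|}\big)^{K-1}$.*

*Equality holds in (3) when $d=1$, $f(x)=x$ and $P$ is generalized Pareto with index $\xi\ge-1$. For $\xi=0$, equality is attained in every dimension.*

Inequality (3) is a training-conditional guarantee of the form sought in [9]. With probability at least $1-\delta$, the rate $\alpha^*$ is at most the $(1-\delta)$-quantile of $U_r\Psi(U_K/U_r)$.

For $r=\lambda=1$, the bound (4) equals $2/((n+1)(K+1))$. It is $o(1/n)$ whenever $K\to\infty$, and at most $2n^{-3/2}$ when $K\ge\sqrt n$. For fixed $n\ge2$, the bound (4) tends to zero as $\lambda\to\infty$, so every level can be reached.

**Explicit thresholds.** For $\theta\in\mathbb R^d$, let $b_\theta=\sup\{\langle\theta,x\rangle:f(x)\le\hat u\}$, and let $a_\theta$ be the $K$-th largest of the $\langle\theta,X_i\rangle$. If
$$\langle\theta,x\rangle>b_\theta+\lambda(b_\theta-a_\theta),\tag{5}$$
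then at least $K$ interpolated points have projection above $b_\theta$, and (2) clears $x$. The bounds (3) and (4) therefore also hold for the rule that applies (5) to any collection of directions, even a data-dependent one, with no further multiplicity correction. Coordinate directions give per-feature thresholds of the kind used in [9].

**Label noise.** The authors of [9] list sensitivity to label noise as a limitation of their maximum-based threshold. Taking $r>1$ addresses it.

**Corollary 4.** *Let $f$ be a fixed score. Suppose that at most $m$ calibration points are replaced by arbitrary points, with $r+m<K-m$. Every point cleared by (2) is then cleared by the classifier with parameters $(r+m,K-m)$ on the clean sample. Hence, under the assumptions of Theorem 3, its upper bounds hold with these parameters. If also $m<r$ and $K+m\le n$, then (2) clears every point cleared with parameters $(r-m,K+m)$ on the clean sample.*

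**Arbitrary scores.** In low dimension, the same rule applies to trees and neural networks.

**Proposition 5.** *Let $P$ have a log-concave density, and let $f$ be any score. For $r=1$ and an integer $1\le\lambda\le K-1$,*
$$\mathbb E\,\alpha^*\le\big(e(1+\lambda)\big)^d\binom{K-1}{\lambda}^{-1}.$$

Without quasi-convexity, a bound for rule (2) must depend on $d$. Take $P=N(0,I_d)$ and $f(x)=-|x|$, and let $d\to\infty$ with the other parameters fixed. The calibration points have squared norm about $d$. Their interpolations with a new positive have squared norm about $((1-t)^2+t^2)d$. Thus $\mathbb E\,\alpha^*\to1$.

**Complexity.** Calibration takes $n$ score evaluations and one selection. Each prediction takes $n$ score evaluations, or one comparison per direction with (5).

### 2.6 Optimality

Fix $d$ and $\kappa>1$, and take $n^{-\kappa}$ as the target level. Let $L=\log n$ and $h=e^{-\sqrt L}$. Let $\Theta$ be an $h$-net of the unit sphere with at most $(3/h)^d$ elements. From a second, independent sample $X_1',\dots,X_n'$ of positives, build the convex score
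$$f(x)=\max_{\theta\in\Theta}\Big(\langle\theta,x\rangle-\max_i\langle\theta,X_i'\rangle\Big).$$
For large $n$, let $g_n$ be the classifier (2) with this score and
$$r=\lceil L(3/h)^d\rceil,\qquad K=\lceil re^{L^{3/4}}\rceil,\qquad\lambda=\lceil(\kappa-1)L^{1/4}\rceil+1.$$

**Theorem 6.** *(a) For $n\ge n_0(d,\kappa)$, the mean false negative rate of $g_n$ is at most $n^{-\kappa}$ under every log-concave density on $\mathbb R^d$.*

*(b) Fix a law $P$ with a log-concave density, and fix $\varepsilon\in(0,1)$. Let $\tilde g_n$ be any classifier, possibly randomized, trained on at most $n^{1-\varepsilon}$ positives. Suppose that its mean false negative rate is at most $n^{-\kappa-\varepsilon}$ under every log-concave density. Then, under $P$,*
$$\operatorname{vol}\{x:\ \tilde g_n(x)=0,\ g_n(x)=1\}\longrightarrow0\quad\text{in probability}.$$
*Consequently, for any negative laws $Q_n$ with uniformly bounded densities,*
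$$\mathbb E\,Q_n(g_n=0)\ \ge\ \mathbb E\,Q_n(\tilde g_n=0)-o(1).$$

The competitor may have regions of any shape, and it may be designed for the particular $P$ and $Q_n$. The classifier $g_n$ uses no negatives. No smoothness or domain-of-attraction condition is imposed on $P$.

## 3 Examples

**A small sample.** Take $n=100$, $r=1$, $K=11$ and $\lambda=3$. The bound (4) is $4/(101\cdot364)\approx1.1\times10^{-4}$, compared with $1/101$ for the maximum threshold. It holds for every log-concave density and quasi-convex score, whether there are ten features or ten thousand.

**Bounded support.** Let $P$ be uniform on $[-1,1]^d$, with $f=\|\cdot\|_\infty$, $r=\lambda=1$ and $K=\lceil\sqrt n\rceil\le n/2$. The mean false negative rate is at most $2n^{-3/2}$. By (5) and a Chernoff bound, any given $x$ with $\|x\|_\infty>1+4K/n$ is cleared with probability at least $1-e^{-K/4}$, whatever $d$ is. To certify the same order of error, (1) must roughly double the cube.

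**Gaussian positives.** Let $P=N(0,I_d)$ with $d$ fixed. The critical region $T$ in the proof of Theorem 6 is then a ball of radius $(\kappa+1+o(1))\sqrt{(\log n)/2}$. If $P$ were known, radius $(1+o(1))\sqrt{2\kappa\log n}$ would suffice. Validity over all log-concave laws thus costs a factor $(\kappa+1)/(2\sqrt\kappa)$ in radius, about $1.06$ for $\kappa=2$.

**Limitations.** H($\xi$) concerns the whole joint law, so it excludes discrete features and separated clusters. The score must be trained on data separate from the calibration positives. Theorem 6 is asymptotic with $d$ fixed, and we do not claim optimal power when $d$ grows. We report no experiments.

## 4 Conclusion

For log-concave positives, the one-dimensional POT bound holds unchanged for every convex decision region in every dimension. It is obtained by evaluating the score between the test point and the positives. In fixed dimension, no classifier valid on the log-concave class clears substantially more.

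## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $Z_i,Z_i'$, for $i\le n+1$, be independent standard normal variables. Choose $z$ with $\mathbb P(Z_1'>z)=q:=1/(n+1)$, and set $X_i=(Z_i,M(Z_i'-z))$.

Consider the event that $Z_i'<z$ for all $i\le n$ and $Z_{n+1}'>z$. On this event, $f(X_i)=Z_i$ for all $i\le n$ once $M$ is large, while $f(X_{n+1})\to\infty$. So $X_{n+1}$ is cleared for all large $M$. Fatou's lemma gives
$$\liminf_{M\to\infty}\mathbb E\,\alpha^*\ge q(1-q)^n\ge\frac1{e(n+1)}.\qquad\square$$

### A.2 Proof of Theorem 2

Let $S$ be the support of $P$. It is closed, and H($\xi$) applied to small balls shows that it is convex. In Steps 1–4, we assume that $F$ is a finite intersection of closed half-spaces.

**Step 1: removing redundant faces.** Among these half-spaces, take a minimal subfamily whose intersection $F'$ satisfies $P(F')=P(F)$. Write
$$F'=\{\ell_1\le0,\dots,\ell_J\le0\},$$
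where the $\ell_j$ are affine with unit gradients. By minimality, the gradients are distinct and
$$P(\ell_j>0,\ \ell_i\le0\text{ for all }i\ne j)>0\quad\text{for every }j.\tag{6}$$

We claim that $F'\cap S\subset F$. The closed convex set $F'\cap S$ has positive mass, so it is the closure of its interior. If it were not contained in the closed set $F$, then $(F'\cap S)\setminus F$ would contain an open ball. This ball lies in $S$, so it has positive mass, contradicting $P(F')=P(F)$.

If $J=0$, take $A=B=S$. Assume now that $J\ge1$.

**Step 2: cells.** For $w\in\mathbb R^J$, define the disjoint convex sets
$$C_j(w)=\{\ell_j+w_j>0\ \text{ and }\ \ell_j+w_j>\ell_i+w_i\text{ for all }i\ne j\},$$
and let $\pi_j(w)=P(C_j(w))$. Set
$$M_w=\max(0,\ell_1+w_1,\dots,\ell_J+w_J).$$
Ties in this maximum occur on finitely many hyperplanes, which have mass zero. Hence
$$\sum_j\pi_j(w)=P(M_w>0).\tag{7}$$
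In particular, $\sum_j\pi_j(0)=p$. By (6), every $\pi_j(0)$ is positive.

**Step 3: multiplying every cell's mass by $k$.** Define
$$G(w)=\int(M_w-M_0)\,dP-k\sum_j\pi_j(0)w_j.$$
The integrand vanishes at $w=0$ and is $1$-Lipschitz in $w$ for the sup norm. So $G$ is finite and continuous. Since ties have mass zero, dominated convergence gives
$$\partial_jG(w)=\pi_j(w)-k\pi_j(0).$$

Let $w\in[0,\infty)^J$, and let $m=w_j$ be its largest coordinate. Then $M_w-M_0\ge(\ell_j+m-M_0)_+$. For each of the finitely many $j$, the ratio $(\ell_j+m-M_0)_+/m$ lies in $[0,1]$ and tends to $1$ pointwise as $m\to\infty$. Therefore
$$G(w)\ge(1-kp-o(1))\,m\longrightarrow\infty.$$
Thus $G$ attains its minimum over $[0,\infty)^J$ at some $w$. At this point, $\pi_j(w)\ge k\pi_j(0)$ for every $j$, with equality when $w_j>0$.

If $w_j=0$, then $C_j(w)\subset C_j(0)$, because the other coordinates of $w$ are nonnegative. This would give $\pi_j(w)\le\pi_j(0)<k\pi_j(0)$, a contradiction. Hence
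$$\pi_j(w)=k\pi_j(0)\quad\text{for every }j.\tag{8}$$

**Step 4: extrapolation.** Set
$$A=S\cap\{M_w=0\},\qquad B=S\cap\{M_{-\lambda w}=0\}.$$
Both sets are closed and convex. Since $w\ge0$, we have $A\subset F'\cap S\subset F$. By (7) and (8), $P(A^c)=kp$.

Because $t\lambda=1-t$, for all $x,y$ and $i$,
$$\ell_i((1-t)y+tx)=(1-t)\big(\ell_i(y)+w_i\big)+t\big(\ell_i(x)-\lambda w_i\big).$$
This identity gives $(1-t)A+tB\subset F'\cap S\subset F$. It also gives, for every $j$,
$$(1-t)C_j(w)+tC_j(-\lambda w)\subset C_j(0).$$

Let $\beta_j=\pi_j(-\lambda w)/\pi_j(0)$. If $\beta_j>0$, apply H($\xi$) to the last inclusion, use (8), and divide by $\pi_j(0)$:
$$1\ge\big((1-t)k^{-\xi}+t\beta_j^{-\xi}\big)^{-1/\xi}.$$
For $\xi>0$, this reads $\beta_j^{-\xi}\ge1+\lambda(1-k^{-\xi})$. For $\xi<0$, it gives the reverse inequality. For $\xi=0$, it reads $k^{1-t}\beta_j^t\le1$. In each case $\beta_j\le\Psi(k)$, which also holds if $\beta_j=0$. By (7),
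$$P(B^c)=\sum_j\beta_j\pi_j(0)\le p\Psi(k).$$

**Step 5: general $F$.** Write $F=\bigcap_mF_m$ for a decreasing sequence of closed convex polyhedra. Since $P(F_m^c)\le p$, Steps 1–4 give closed convex sets $A_m\subset F_m$ and $B_m$ with
$$(1-t)A_m+tB_m\subset F_m,\qquad P(A_m^c)\le kp,\qquad P(B_m^c)\le p\Psi(k).$$

Every sequence of subsets of $\mathbb R^d$ has a subsequence that converges in the Painlevé–Kuratowski sense, possibly to the empty set [16, Theorem 4.18]. Pass to a subsequence along which $A_m\to A$ and $B_m\to B$. The set $A$ is closed, each of its points is a limit of points $a_m\in A_m$, and it contains every cluster point of such a sequence. The same holds for $B$.

Taking limits shows that $A$ and $B$ are convex, that $A\subset F$, and that $(1-t)A+tB\subset F$. A point lying in infinitely many $A_m$ lies in $A$. So $P(A)\ge\limsup P(A_m)\ge1-kp$, and likewise $P(B)\ge1-p\Psi(k)$. $\square$

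### A.3 Proof of Theorem 3

**Conditioning.** To break ties, take independent uniform variables $\zeta_i$ on $[0,1]$ and set
$$R_i=P(f>f(X_i))+\zeta_i\,P(f=f(X_i)).$$
The $R_i$ are i.i.d. uniform, and $R_i>R_j$ implies $f(X_i)\le f(X_j)$. Let $U_1<\dots<U_n$ be their order statistics.

Condition on the $r$ pairs $(X_i,\zeta_i)$ with the smallest $R_i$, and write $\mathbb P'$ for the conditional probability. This fixes $q=U_r$, the threshold $\hat u$, and the closed convex set $F=\{f\le\hat u\}$. Moreover, $p:=P(F^c)\le q$. The other $n-r$ pairs are i.i.d., with the original law conditioned on $R_i>q$, and their points lie in $F$.

Fewer than $K$ calibration points lie outside $F$. By convexity, no point of $F$ is cleared, so
$$\alpha^*\le q.\tag{9}$$

**Applying Theorem 2.** Fix $k\in(1,1/q)$, and take the sets $A,B$ that Theorem 2 gives for $F$. They do not depend on the remaining $n-r$ pairs. Each remaining point lies outside $A$ with conditional probability at most
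$$\frac{P(F\setminus A)}{1-q}\le\frac{(k-1)p}{1-q}\le\frac{(k-1)q}{1-q}.$$
The last quantity is the conditional probability that its $R_i$ is below $kq$.

Suppose that fewer than $K-r$ remaining points lie outside $A$. Then fewer than $K$ calibration points do so in total. Since $(1-t)A+tB\subset F$, no point of $B$ is cleared, and $\alpha^*\le P(B^c)\le q\Psi(k)$. Therefore
$$\mathbb P'(\alpha^*>q\Psi(k))\le\mathbb P\Big(\mathrm{Bin}\big(n-r,\tfrac{(k-1)q}{1-q}\big)\ge K-r\Big)=\mathbb P'(U_K<kq).\tag{10}$$

**Stochastic domination.** We show that
$$\mathbb P'(\alpha^*>z)\le\mathbb P'(q\Psi(U_K/q)>z).$$
For $z\ge q$, this follows from (9). For $z<q$, let
$$k=\inf\{k'\ge1:q\Psi(k')\le z\}\in(1,\infty].$$
The event on the right is then $\{U_K<kq\}$. If $k\ge1/q$, it has probability one. Otherwise $q\Psi(k)=z$ by continuity, and (10) applies. Taking expectations proves (3).

**Parts (a) and (b).** The ratio $U_r/U_K$ has law $\mathrm{Beta}(r,K-r)$ and is independent of $U_K$. For $\xi=0$,
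$$\mathbb E\big[U_K(U_r/U_K)^{1+\lambda}\big]=\frac K{n+1}\prod_{i=r}^{K-1}\frac i{i+1+\lambda}=\frac r{n+1}\prod_{i=r+1}^K\frac i{i+\lambda}.$$
For $\xi<0$, we have $\Psi(U_K/U_1)>0$ exactly when $U_1/U_K>(1-t)^{1/|\xi|}$. This event has probability $(1-(1-t)^{1/|\xi|})^{K-1}$.

**Equality.** For $d=1$ and $f(x)=x$, rule (2) clears $x$ exactly when
$$x>(1+\lambda)X_{[r]}-\lambda X_{[K]},$$
where $X_{[i]}$ is the $i$-th largest observation. For the standard generalized Pareto law, $1+\xi X_{[i]}=U_i^{-\xi}$, or $X_{[i]}=-\log U_i$ if $\xi=0$. Substituting into the survival function gives $\alpha^*=U_r\Psi(U_K/U_r)$. For $\xi=0$ and general $d$, take independent exponential coordinates and $f(x)=x^1$. $\square$

### A.4 Proof of Corollary 4

The $r$-th largest corrupted score is at least the $(r+m)$-th largest clean score. If $K$ corrupted interpolations exceed the former, then at least $K-m$ clean interpolations exceed the latter. This proves the first claim. For the second, exchange the two samples and start from the parameters $(r-m,K+m)$. $\square$

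### A.5 Proof of Proposition 5

Let $\varphi$ be the upper semicontinuous log-concave density of $P$, with maximum $\varphi_*$ attained at $x_*$. Condition as in A.3, so that $P(f>\hat u)\le q=U_1$. Let
$$E_x=\{y:f((1-t)y+tx)>\hat u\}.$$
A change of variables and log-concavity give
$$q\ge(1-t)^d\int_{E_x}\varphi(y)^{1-t}\varphi(x)^t\,dy\ge(1-t)^d\Big(\frac{\varphi(x)}{\varphi_*}\Big)^tP(E_x).$$
Also,
$$\int\varphi_*^{1-t}\varphi(x)^t\,dx\le\int\varphi((1-t)x_*+tx)\,dx=t^{-d}.$$
Since $t\lambda=1-t$ and $(1-t)^{-\lambda}\le e$, it follows that
$$\int P(E_x)^\lambda\,dP(x)\le q^\lambda(1-t)^{-d\lambda}t^{-d}\le q^\lambda\big(e(1+\lambda)\big)^d.$$

Let $N_x$ count the remaining $n-1$ points that lie in $E_x$. Clearing $x$ requires $N_x\ge K-1$. Markov's inequality for $\binom{N_x}{\lambda}$ bounds the conditional probability of this by
$$\binom{K-1}\lambda^{-1}\binom{n-1}\lambda\Big(\frac{P(E_x)}{1-q}\Big)^\lambda.$$
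Integrate over $x\sim P$, and use $\mathbb E[(U_1/(1-U_1))^\lambda]=\binom{n-1}\lambda^{-1}$. $\square$

### A.6 Proof of Theorem 6

**Part (a).** For large $n$, we have $\lambda\le r<K\le n$. Since $\lambda$ is an integer, (4) gives
$$\mathbb E\,\alpha^*\le\frac r{n+1}\prod_{j=1}^\lambda\frac{r+j}{K+j}\le\frac rn\big(2e^{-L^{3/4}}\big)^\lambda\le n^{-\kappa}\,r\,2^\lambda e^{-L^{3/4}}.$$
As $\log r=O(\sqrt L)$ and $\lambda=O(L^{1/4})$, this is at most $n^{-\kappa}$ for $n\ge n_0(d,\kappa)$.

**Part (b): notation.** Constants may now depend on $P$ and $\kappa$. Write the density as $e^{-V}$, with $V$ convex and lower semicontinuous. The classifier $g_n$ commutes with translations, so we may assume that $0$ is interior to the support.

Let $D_s=\{V\le s\}$, and let $\mathbb B$ be the closed unit ball. The function $V$ is bounded near $0$ and, since $e^{-V}$ is integrable, grows at least linearly. So there are $c,C>0$ such that, for large $s$,
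$$c\mathbb B\subset D_s\subset Cs\,\mathbb B,\qquad P(D_s^c)\le\int_s^\infty e^{-v}\operatorname{vol}(D_v)\,dv=O(s^de^{-s}).\tag{11}$$

Set
$$a=L-L^{3/4}-L^{5/8},\qquad b=L+L^{5/8},\qquad\omega=a+\frac{b-a}t=(\kappa+o(1))L,$$
and define
$$T=\{x:(1-t)D_a+tx\subset D_b\}.$$
This set is closed and convex, and $D_a\subset T\subset t^{-1}D_b$. In particular, $\operatorname{vol}(T)$ is bounded by a power of $L$. We show that $g_n$ clears almost everything outside $T$, and that $\tilde g_n$ clears almost nothing inside $T$.

**Step 1: outside $T$.** The following three events have probability tending to one.

*(i) $\hat u\le0$.* By exchangeability, the expected number of calibration points with $f(X_i)>0$ is at most $|\Theta|\le r/L$. Markov's inequality applies.

*(ii) Every $X_i'$ lies in $D_b$.* This follows from (11).

*(iii) Every $y\in D_a$ has at least $K$ calibration points within distance $O(Lh)$.* Take an $h$-net of $D_a$ with $e^{O(\sqrt L)}$ points. For a net point $y$, the ball $(1-h)y+hc\mathbb B$ lies in $D_a$, within distance $O(Lh)$ of $y$. Its expected number of calibration points is at least
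$$ne^{-a}\operatorname{vol}(hc\mathbb B)=\exp\big(L^{3/4}+L^{5/8}-O(\sqrt L)\big)\ge2K.$$
By the Chernoff bound, it contains fewer than $K$ with probability at most $e^{-K/4}$. A union bound over the net proves the claim.

Work on these events. Let $F=\{f\le\hat u\}$, and let $\sigma$ be the support function of $D_b$. By (i) and (ii), every $z\in F$ satisfies $\langle\theta,z\rangle\le\sigma(\theta)$ for all $\theta\in\Theta$. Choosing $\theta$ near $z/|z|$ gives $|z|\le2Cb$. Approximating an arbitrary unit vector $v$ by a point of $\Theta$ then gives $\langle v,z\rangle\le\sigma(v)+3Cbh$. Hence
$$F\subset D_b+3Cbh\,\mathbb B.$$

Suppose that $g_n(x)=1$, and let $y\in D_a$. Fewer than $K$ interpolated points lie outside $F$. By (iii), some $X_i$ within distance $O(Lh)$ of $y$ therefore has $(1-t)X_i+tx\in F$. Since $c\mathbb B\subset D_b$, there is a deterministic $\eta=O(Lh)$ such that
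$$(1-t)y+tx\in(1+\eta)D_b\quad\text{for every }y\in D_a.$$

Let $\gamma=t/(t+\eta)$. Then
$$(1-t)y+t\gamma x=\gamma\big((1-t)y+tx\big)+(1-\gamma)(1-t)y.$$
This point lies in $\big(\gamma(1+\eta)+(1-\gamma)(1-t)\big)D_b=D_b$. So $\gamma x\in T$, which proves
$$\{g_n=1\}\subset(1+\eta/t)\,T.$$
Since $T$ is convex and contains $0$, and $h$ decays faster than every power of $L$,
$$\operatorname{vol}(\{g_n=1\}\setminus T)\le\big((1+\eta/t)^d-1\big)\operatorname{vol}(T)\longrightarrow0.\tag{12}$$

**Step 2: a nearby log-concave law.** For $z\in T$, define
$$W(z)=\inf\{(1-s)V(y)+s\omega:\ z=(1-s)y+sx,\ y\in D_a,\ x\in T,\ s\in[0,1]\},$$
and set $W=\infty$ outside $T$. This is the convex envelope of $V$ on $D_a$ and the constant $\omega$ on $T$. It is convex, with $W\le V$ on $D_a$ and $W\le\omega$ on $T$. We claim that
$$W\ge\min(V,a).\tag{13}$$

Fix $y\in D_a$ and $x\in T$. Let
$$v(s)=V((1-s)y+sx),\qquad\psi(s)=(1-s)v(0)+s\omega,$$
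and let $s_0$ be the largest $s\in[0,1]$ with $v(s)\le a$. We must show that $\psi\ge\min(v,a)$. If $s_0=1$, then $v(1)\le\omega$, so $v\le\psi$ by convexity.

Suppose that $s_0<1$, and set $s_1=s_0+t(1-s_0)$. Applying the definition of $T$ to the point $(1-s_0)y+s_0x\in D_a$ gives $v(s_1)\le b$. On $[0,s_1]$, the function $v$ is finite, convex and lower semicontinuous, hence continuous. So $v(s_0)=a$. Comparing slopes on the two sides of $s_0$ gives
$$(1-s_0)(a-v(0))\le s_0\,\frac{b-a}t=s_0(\omega-a),$$
which is also true when $s_0=0$. This says that $\psi(s_0)\ge a=v(s_0)$. Thus $\psi\ge v$ on $[0,s_0]$ by convexity, and $\psi\ge a$ on $[s_0,1]$ because $\psi$ is nondecreasing. This proves (13).

It follows that $W=V$ on $D_a$ and $a\le W\le\omega$ on $T\setminus D_a$. Let $\widetilde P$ have the log-concave density $e^{-W}/Z$. Its normalizing constant satisfies
$$0<Z\le1+e^{-a}\operatorname{vol}(T)\le1+n^{-1+o(1)}.$$

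**Step 3: inside $T$.** Let $m\le n^{1-\varepsilon}$ be the competitor's sample size, and let $E$ be the event that all its positives lie in $D_a$. By (11), $\mathbb P_P(E)\to1$. On $E$, the density of its sample under $\widetilde P$ is $Z^{-m}$ times the density under $P$. On $T$, the density of $\widetilde P$ is at least $e^{-\omega}/Z$. The competitor's guarantee under $\widetilde P$ therefore gives
$$n^{-\kappa-\varepsilon}\ge\mathbb E_{\widetilde P}\,\widetilde P(\tilde g_n=0)\ge Z^{-m-1}e^{-\omega}\,\mathbb E_P\big[\mathbb 1_E\operatorname{vol}(\{\tilde g_n=0\}\cap T)\big].$$
Since $Z^{m+1}\le1+o(1)$ and $e^\omega=n^{\kappa+o(1)}$, the last expectation tends to zero. Hence $\operatorname{vol}(\{\tilde g_n=0\}\cap T)\to0$ in probability.

**Conclusion.** We have
$$\{\tilde g_n=0,\ g_n=1\}\subset\big(\{\tilde g_n=0\}\cap T\big)\cup\big(\{g_n=1\}\setminus T\big).$$
By Step 3 and (12), the volume of this set tends to zero in probability. If the densities of $Q_n$ are uniformly bounded, so does its $Q_n$-mass. Bounded convergence then gives the comparison of true negative rates. $\square$
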